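# On the Number of Points Needed to Offer Every Subproblem a Pareto Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $Q$ quasi-convex objectives on a convex subset of $\mathbb R^n$, we ask how many feasible points must be listed so that each of the $2^Q-1$ subproblems has a Pareto solution on the list. For $Q\ge 2n$ we prove that $\binom Qn$ points suffice in two cases: the objectives take finitely many values, or they are continuous on a compact set and the subproblems have closed Pareto sets. The second case includes all piecewise linear convex problems on polytopes. For arbitrary bounded quasi-convex objectives the same number suffices up to any positive tolerance. The bound is attained in all three settings. For strict Pareto solutions, required whenever they exist, the exact worst case is $\binom Q{2n}$ if $Q\ge4n$. For fixed $n$ it drops to order $Q^{2n-1}$ if the objectives are continuous and strictly quasi-convex on a compact set.

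**Keywords.** Multicriteria optimization, subproblems, quasi-convex functions, Helly's Theorem, chain partitions.

## 1 Introduction

Suppose that $Q$ decision makers evaluate the possible sites of a facility, and that it is not yet known who will take part in the final decision. A planner wants to prepare a short list on which every group finds a site that is Pareto optimal for its own members. We call such a list a *menu*, and we ask how long it has to be.

Subproblems with fewer criteria have mostly been studied as a means of describing the full problem. Ward [1] and Malivert and Boissard [2] obtained the weak Pareto set from subproblems with at most $n+1$ criteria, for convex and for upper semi-continuous strictly quasi-convex objectives respectively. Ehrgott and Nickel [3] showed for the latter class that in the plane three criteria at a time decide Pareto optimality of a given point. They also showed that these reductions fail for quasi-convex objectives. Later work treats Pareto reducibility [4], weak Pareto sets of quasi-convex problems [5], and Pareto critical sets [6].

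Closer to our question are the subspace skylines of Pei et al. [7], which record the Pareto sets of all subproblems of a finite problem, and the portfolios of Gupta, Moondra and Singh [8], which approximately optimize every member of a class of scalarizations. As far as we know, the worst-case size of a menu has not been studied.

For weak Pareto solutions, one minimizer of each objective suffices. Pareto optimality, however, can be lost both by adding and by deleting a criterion. The cause is ties, which are common with polyhedral distances and with rating scales. Without convexity, exponentially many points may be needed even when $n=1$. With

$$B(Q,k):=\binom{Q}{\min\{k,\lfloor Q/2\rfloor\}},$$

our results for convex feasible sets are as follows.

| Solutions | Objectives | Worst-case menu size |
|---|---|---|
| Pareto | quasi-convex, finitely many values | $B(Q,n)$ |
| Pareto | continuous quasi-convex on a compact set, all Pareto sets closed | $B(Q,n)$ |
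| $\varepsilon$-Pareto, any $\varepsilon>0$ | bounded quasi-convex | $B(Q,n)$ |
| strict Pareto | quasi-convex | $B(Q,2n)$ |
| strict Pareto | continuous strictly quasi-convex on a compact set | $\Theta(Q^{2n-1})$ for fixed $n$ |

We do not know whether closedness can be dropped in the second line. Without it we prove only the bound $O(Q^{2n-1})$, and only for strictly quasi-convex objectives.

The geometric step in the main proof adapts Wegner's sweeping argument [9]. Lexicographic minima are used similarly in [10, Section 8.1] and [11]. The exact bound also needs a covering result for the Boolean lattice, whose proof uses tight sets in the manner of Dulmage and Mendelsohn [12]. The number $2n$ goes back to Steinitz [14] and appears in [3] as a lower bound for deciding strict Pareto optimality.

Section 2 fixes the notation. Section 3 treats quasi-convex objectives and contains the main result, Theorem 3.1. Strictly quasi-convex objectives follow in Section 4, an example in Section 5, and open questions in Section 6.

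## 2 Pareto Optimality for Subproblems

Let $\mathcal X\subseteq\mathbb R^n$ be a nonempty convex set, let $\mathcal Q=\{1,\dots,Q\}$ with $Q\ge2$, and let $f^q:\mathcal X\to\mathbb R$, $q\in\mathcal Q$, be objectives to be minimized. For $J\subseteq\mathcal Q$ put $f^J=(f^q)_{q\in J}$ and

$$S_J(x):=\{y\in\mathcal X: f^q(y)\le f^q(x)\ \ \forall q\in J\}.$$

We abbreviate $f^{\mathcal Q}$ to $f$, $S_{\{q\}}$ to $S_q$, and $J\setminus\{q\}$ to $J-q$. For the subproblem $J$, a point $x\in\mathcal X$ is

- a *strict Pareto solution* if $S_J(x)=\{x\}$;
- a *Pareto solution* if $f^J$ is constant on $S_J(x)$;
- an *$\varepsilon$-Pareto solution* if $f^q(y)>f^q(x)-\varepsilon$ for all $y\in S_J(x)$ and $q\in J$;
- a *weak Pareto solution* if no $y\in\mathcal X$ has $f^q(y)<f^q(x)$ for all $q\in J$.

A point $y\in S_J(x)$ with $f^J(y)\ne f^J(x)$ *dominates* $x$. The sets of strict Pareto and Pareto solutions are $\mathcal X_{s\text{-}Par}(J)$ and $\mathcal X_{Par}(J)$.

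A *Pareto menu* is a subset of $\mathcal X$ containing a Pareto solution of every nonempty $J$. Weak menus and $\varepsilon$-Pareto menus are defined likewise. A *strict menu* must meet $\mathcal X_{s\text{-}Par}(J)$ whenever this set is nonempty.

Weak and strict Pareto solutions of $J$ remain so for every superset of $J$. Hence, if all objectives attain their minima, there is a weak menu of at most $Q$ points. Distinct unique minimizers show that this is sharp. For Pareto solutions we have the following substitute. A *chain* is a family of sets totally ordered by inclusion.

**Lemma 2.1** *Suppose that $f$ takes finitely many values, or that $f$ is continuous and $\mathcal X$ is compact. Then the members of any chain of subsets of $\mathcal Q$ have a common Pareto solution.*

**Proof.** Order the criteria so that each member of the chain is an initial segment, and minimize $f$ lexicographically in this order. $\square$

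Besides Hall's marriage theorem we use three classical facts, see [15].

- The subsets of $\mathcal Q$ can be partitioned into $\binom Q{\lfloor Q/2\rfloor}$ chains.
- For $k\le Q/2$, the subsets of size at most $k$ can be partitioned into chains that each end in a $k$-set.
- A family of sets of size at most $k$, none containing another, has at most $B(Q,k)$ members (by the LYM inequality).

Lemma 2.1 thus gives Pareto menus of size $\binom Q{\lfloor Q/2\rfloor}$. In general nothing better is possible.

**Example 2.1** Choose distinct points $x_K\in[0,1]$ for the sets $K$ of size $\lfloor Q/2\rfloor$, and let $f^q(x)$ be the distance from $x$ to $\{x_K:q\in K\}$. Then $\mathcal X_{Par}(K)=\{x_K\}$ for each such $K$.

Helly's Theorem says that a finite family of convex sets in $\mathbb R^n$ with empty intersection has at most $n+1$ members whose intersection is already empty. We need a standard consequence [10]. Let $\prec$ denote the lexicographic order of $\mathbb R^n$.

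**Lemma 2.2** *If $p$ is the lexicographic minimum of the intersection of finitely many compact convex sets in $\mathbb R^n$, then it is the lexicographic minimum of the intersection of at most $n$ of them.*

**Proof.** Add the convex set $\{x:x\prec p\}$ to the family and apply Helly's Theorem. The resulting subfamily includes the added set, since all the others contain $p$. $\square$

## 3 Quasi-Convex Objectives

In this section all $f^q$ are quasi-convex, so all sets $S_J(x)$ are convex. We prepare the main theorem with one geometric and two combinatorial lemmas.

Let $Q\ge n$ and $N=\binom Qn$. Given an enumeration $K_1,\dots,K_N$ of the $n$-subsets of $\mathcal Q$, define

$$t(J):=\max\{i:K_i\subseteq J\},\qquad \mathcal I_i:=\{J:t(J)=i\}\quad(1\le i\le N),$$

with $t(J):=0$ if $|J|<n$.

**Lemma 3.1** *If $f$ takes finitely many values, there is an enumeration for which the members of each $\mathcal I_i$ have a common Pareto solution.*

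**Proof.** Choose a finite set $Y\subseteq\mathcal X$ with $f(Y)=f(\mathcal X)$. For $y\in\mathcal X$ and $J\neq\emptyset$ let

$$P_J(y):=\bigcap_{q\in J}\operatorname{conv}\bigl(Y\cap S_q(y)\bigr)\subseteq S_J(y).$$

This polytope is nonempty, because some point of $Y$ has the same objective values as $y$. Let $a_J(y)$ be its lexicographic minimum. Only finitely many polytopes occur, so there is a lexicographically largest point $p(J)$ among the $a_J(y)$, $y\in\mathcal X$. Fix $y$ with $p(J)=a_J(y)$.

First we show that $p(J)\in\mathcal X_{Par}(J)$. Suppose that $z$ dominates $p(J)$. Then $f^J(z)\le f^J(p(J))\le f^J(y)$, so $P_J(z)\subseteq P_J(y)$. Also $p(J)\notin S_J(z)$, so $p(J)\notin P_J(z)$. Hence $a_J(z)\succ p(J)$, contrary to the choice of $p(J)$.

Next let $|J|\ge n$. For nonempty $K\subseteq J$ and all $z$ we have $P_J(z)\subseteq P_K(z)$, and therefore $p(K)\preceq p(J)$. By Lemma 2.2, some $n$-subset $K\subseteq J$ has $a_K(y)=a_J(y)$, and therefore $p(K)\succeq p(J)$. So $p(J)$ is the largest of the points $p(K)$ with $K\subseteq J$ and $|K|=n$.

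Enumerate the $n$-sets so that $p(K_1)\preceq\dots\preceq p(K_N)$. Then $p(J)=p(K_i)$ for all $J\in\mathcal I_i$. $\square$

Lemma 3.1 already spends $N$ points and leaves out the subproblems with fewer than $n$ criteria. To include them at no cost, we replace some of the families $\mathcal I_i$ by equally many chains.

A family $\mathcal U$ of sets is *order-convex* if $A\subseteq B\subseteq C$ and $A,C\in\mathcal U$ imply $B\in\mathcal U$. We write $\mathcal U_k$ for its members of size $k$. The next lemma is a combinatorial counterpart of the fact that surjectivity of multiplication by a linear form passes to higher degrees in a standard graded algebra [13].

**Lemma 3.2** *Let $\mathcal U$ be an order-convex family of subsets of $\mathcal Q$, each of which contains a member of $\mathcal U_{n-1}$. Suppose that there is an injection $\mu_n:\mathcal U_n\to\mathcal U_{n-1}$ with $\mu_n(B)\subset B$ for all $B$. Then $\mathcal U$ can be partitioned into chains whose least members are the sets in $\mathcal U_{n-1}$.*

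**Proof.** It suffices to find such injections $\mu_k:\mathcal U_k\to\mathcal U_{k-1}$ for all $k\ge n$. Assume that $\mu_k$ is given. For $C\in\mathcal U$ let

$$D(C):=\{a\in C:C-a\in\mathcal U\}.$$

By the hypotheses, $D(C)\ne\emptyset$ if $|C|\ge n$. By order-convexity, $D(B)\subseteq D(C)$ for members $B\subseteq C$ of $\mathcal U$.

We form a bipartite multigraph on $\mathcal U_{k+1}$ and $\mathcal U_k$. For $C\in\mathcal U_{k+1}$ and $a\in D(C)$, draw an edge with label $a$ from $C$ to

$$B=\mu_k(C-a)\cup\{a\}.$$

The set $B$ lies between $\mu_k(C-a)$ and $C$, so it belongs to $\mathcal U_k$.

The degree of $C$ is $|D(C)|$. An edge at $B$ has its label $a$ in $D(B)$. This label determines the edge, because $C-a=\mu_k^{-1}(B-a)$. So the degree of $B$ is at most $|D(B)|$.

Give each edge at $C$ the weight $1/|D(C)|$. The weights at $C$ sum to $1$. The weights at $B$ sum to at most $1$, since $|D(C)|\ge|D(B)|$ for each neighbor $C$. This implies Hall's condition for $\mathcal U_{k+1}$, and we obtain $\mu_{k+1}$. $\square$

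**Lemma 3.3** *Let $Q\ge2n$. For every enumeration $K_1,\dots,K_N$, the subsets of $\mathcal Q$ can be covered by $N$ families, each of which is a chain or one of the $\mathcal I_i$.*

**Proof.** Let $\mathcal A$ be the family of all $(n-1)$-subsets of $\mathcal Q$. For a family $\mathcal F$ of $n$-sets, let $\partial\mathcal F$ consist of the sets in $\mathcal A$ that lie in a member of $\mathcal F$. Call $\mathcal F$ *independent* if $|\partial\mathcal F'|\ge|\mathcal F'|$ for all $\mathcal F'\subseteq\mathcal F$.

Start with $\mathcal R^0=\emptyset$. Put $\mathcal R^i=\mathcal R^{i-1}\cup\{K_i\}$ if this family is independent, and $\mathcal R^i=\mathcal R^{i-1}$ otherwise. Let $\mathcal R=\mathcal R^N$. By Hall's theorem there is an injection $\mu:\mathcal R\to\mathcal A$ with $\mu(K)\subset K$.

Call $\mathcal T\subseteq\mathcal R$ *tight* if $|\partial\mathcal T|=|\mathcal T|$, or equivalently $\partial\mathcal T=\mu(\mathcal T)$. Unions of tight families are tight. Let $\mathcal T^i$ be the largest tight subfamily of $\mathcal R^i$, and let $\mathcal A^i=\partial\mathcal T^i=\mu(\mathcal T^i)$. Both sequences increase with $i$. We record three facts.

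1. *If $K\in\mathcal R$ and $\partial\{K\}\subseteq\mathcal A^i$, then $K\in\mathcal T^i$.* Indeed, $\mu(K)\in\mu(\mathcal T^i)$ and $\mu$ is injective.

2. *If $K_i\notin\mathcal R$, then $\partial\{K_i\}\subseteq\mathcal A^{i-1}$.* There is some $\mathcal F\subseteq\mathcal R^{i-1}$ with
$$|\partial(\mathcal F\cup\{K_i\})|\le|\mathcal F|\le|\partial\mathcal F|.$$
So $\mathcal F$ is tight and $\partial\{K_i\}\subseteq\partial\mathcal F$.

3. *$\mathcal A^N=\mathcal A$, and hence $|\mathcal R|=|\mathcal A|$.* Suppose that $\mathcal B=\mathcal A\setminus\mathcal A^N$ is nonempty. By fact 2, every $n$-set containing a member of $\mathcal B$ lies in $\mathcal R\setminus\mathcal T^N$. So $\mu$ maps these $n$-sets injectively into $\mathcal B$. But by double counting their number is at least $|\mathcal B|(Q-n+1)/n>|\mathcal B|$.

For $|J|\ge n-1$ let $s(J)\ge1$ be the least $i$ such that all $(n-1)$-subsets of $J$ lie in $\mathcal A^i$. By fact 1,

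$$K_i\in\mathcal R\ \Longrightarrow\ i\le s(K_i).\tag{1}$$

For $1\le i\le N$ consider

$$\mathcal U^i:=\{J:\ |J|\ge n-1,\ s(J)=i,\ t(J)\le i\}.$$

This family is order-convex, because $s$ and $t$ are monotone under inclusion. Its $(n-1)$-sets form $\mathcal A^i\setminus\mathcal A^{i-1}$, and each of its members contains one of them. By facts 1 and 2, its $n$-sets form $\mathcal T^i\setminus\mathcal T^{i-1}$, which $\mu$ maps bijectively onto $\mathcal A^i\setminus\mathcal A^{i-1}$.

Lemma 3.2 therefore applies to every $\mathcal U^i$. Altogether we obtain $|\mathcal A|=|\mathcal R|$ chains, one starting at each $(n-1)$-set, which cover all $J$ with $|J|\ge n-1$ and $t(J)\le s(J)$. Using the second chain partition recalled in Section 2, we extend them downwards to cover all smaller sets.

Any remaining $J$ satisfies $i:=t(J)>s(J)\ge s(K_i)$, so $K_i\notin\mathcal R$ by (1). These sets are covered by the $N-|\mathcal R|$ families $\mathcal I_i$ with $K_i\notin\mathcal R$. $\square$

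Together the lemmas give our main result.

**Theorem 3.1** *Let $f^1,\dots,f^Q$ be quasi-convex on a convex set $\mathcal X\subseteq\mathbb R^n$.*

1. *If $f$ takes finitely many values, there is a Pareto menu of at most $B(Q,n)$ points.*
2. *If $f$ is bounded, then for every $\varepsilon>0$ there is an $\varepsilon$-Pareto menu of at most $B(Q,n)$ points.*
3. *If $f$ is continuous and $\mathcal X$ is compact, there is a set of at most $B(Q,n)$ points that meets every closed set among the $\mathcal X_{Par}(J)$. For piecewise linear convex objectives on a polytope, this set is a Pareto menu.*

*For all $n\ge1$ and $Q\ge2$ the bound is attained in each case, in the third by a piecewise linear convex problem on a cube.*

**Proof.** For $Q\ge2n$, part 1 follows from Lemmas 2.1, 3.1 and 3.3. For $Q<2n$ it follows from Lemma 2.1 and the partition into $\binom Q{\lfloor Q/2\rfloor}$ chains.

For part 2, apply part 1 to the quasi-convex functions $g^q=\lceil f^q/\varepsilon\rceil$. Let $x$ be a Pareto solution for $g^J$ and let $f^J(y)\le f^J(x)$. Then $g^J(y)\le g^J(x)$, so equality holds. Hence $f^q(y)>f^q(x)-\varepsilon$ for all $q\in J$.

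For part 3, take a $(1/k)$-Pareto menu $(x^k_i)_{i\le B(Q,n)}$ for each $k$, allowing repetitions. Pass to a subsequence along which $x_i^k\to x_i$ for all $i$, and along which each $J$ is served by a fixed index $i$.

Fix $J$ and its index $i$. A minimizer $y^k$ of $\sum_{q\in J}f^q$ on $S_J(x_i^k)$ lies in $\mathcal X_{Par}(J)$, and $|f^q(y^k)-f^q(x_i^k)|<1/k$ for $q\in J$. Thus an accumulation point $y$ of $(y^k)$ has $f^J(y)=f^J(x_i)$. If $\mathcal X_{Par}(J)$ is closed, it contains $y$, and hence also $x_i$.

In the piecewise linear convex case, $\min\{\sum_{q\in J}f^q(y):y\in S_J(x)\}$ is the value of a feasible bounded linear program in which only the right-hand side depends on $x$, through $f^J(x)$. This value is continuous in $x$. The set $\mathcal X_{Par}(J)$ consists of the points where it equals $\sum_{q\in J}f^q(x)$, so it is closed.

For sharpness let $k=\min\{n,\lfloor Q/2\rfloor\}$ and put

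$$\pi_x(\tau)=\tau^k+x_k\tau^{k-1}+\dots+x_1,\qquad f^q(x)=|\pi_x(q)|.$$

On a sufficiently large cube, the Pareto solutions of a $k$-set $K$ are exactly the points with $\pi_x(\tau)=\prod_{q\in K}(\tau-q)$. These $\binom Qk$ Pareto sets are pairwise disjoint. For parts 1 and 2, replace every positive value of $f^q$ by $\varepsilon$. The functions remain quasi-convex, these Pareto sets are unchanged, and $\varepsilon$-Pareto solutions coincide with Pareto solutions. $\square$

We now turn to strict menus, for which we may assume that $\mathcal X$ is not a single point. Call $K\subseteq\mathcal Q$ *critical* if it has a strict Pareto solution and no proper subset has one. A set is a strict menu as soon as it contains a strict Pareto solution of every critical $K$. The next lemma is a form of Steinitz's theorem [14]. We include a proof because Section 4 needs the case of equality.

**Lemma 3.4** *Let $K$ be critical and $x\in\mathcal X_{s\text{-}Par}(K)$. Then $|K|\le2n$. If $|K|=2n$, then $K$ splits into $n$ pairs $\{q,\bar q\}$ with the following property. There are linear forms $\ell_q=-\ell_{\bar q}$ spanning the dual of $\mathbb R^n$, and a neighborhood $D\subseteq\mathcal X$ of $x$ in $\mathbb R^n$, such that for all $q\in K$*

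$$D\cap H_q\subseteq S_q(x)\subseteq H_q,\qquad\text{where } H_q:=\{y:\ell_q(y-x)\le0\}.\tag{2}$$

**Proof.** For $q\in K$ choose $v_q\ne0$ with $x+v_q\in S_{K-q}(x)$. Let $\Lambda=\{\lambda\in\mathbb R^K:\sum\lambda_qv_q=0\}$.

For $\lambda\in\Lambda$ put $v=\sum\lambda_q^+v_q=\sum\lambda_q^-v_q$. Each $q$ is absent from at least one of these sums. By convexity, $x+\delta v\in S_K(x)$ for small $\delta>0$, so $v=0$. Thus $\Lambda$ is closed under taking positive parts, and hence under componentwise minima.

It follows that the nonzero vectors of minimal support in $\Lambda$ have constant sign, and that distinct minimal supports are disjoint. These vectors span $\Lambda$, each is determined by its support up to a factor, and each support has at least two elements. Therefore

$$|K|-n\le\dim\Lambda\le|K|/2,$$

and $|K|\le2n$.

If $|K|=2n$, the minimal supports are $n$ pairs $\{q,\bar q\}$, and one $v_q$ from each pair gives a basis of $\mathbb R^n$. After shortening vectors we have $v_{\bar q}=-v_q$. Define $\ell_q$ by $\ell_q(v_q)=1$ and $\ell_q(v_p)=0$ for $p\notin\{q,\bar q\}$, and let $D=x+\operatorname{conv}\{v_p:p\in K\}$.

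The set $D\cap H_q$ is the convex hull of $x$ and the points $x+v_p$ with $p\ne q$, which gives the first inclusion. Suppose that $x+w\in S_q(x)$ and $\ell_q(w)>0$. Then $v_q$ is a nonnegative combination of $w$ and the $v_p$ with $p\ne q$. So $x+\delta v_q\in S_q(x)\cap S_{K-q}(x)$ for small $\delta>0$, a contradiction. $\square$

**Theorem 3.2** *Every problem with quasi-convex objectives on a convex subset of $\mathbb R^n$ has a strict menu of at most $B(Q,2n)$ points. For all $n\ge1$ and $Q\ge2$ the bound is attained by continuous quasi-convex objectives on a polytope.*

**Proof.** No critical set contains another, so the upper bound follows from Lemma 3.4 and the LYM inequality.

For the lower bound let $k=\min\{2n,\lfloor Q/2\rfloor\}$. If $k=1$, take $f^q(x)=|x-q|$ on $[1,Q]$. Otherwise we work in $\mathbb R^d\subseteq\mathbb R^n$ with $d=\lceil k/2\rceil$.

Let $u_1,\dots,u_k$ be $\pm e_1,\dots,\pm e_d$ if $k$ is even, and $e_1,e_2,-e_1-e_2,\pm e_3,\dots,\pm e_d$ if $k$ is odd. The system $\langle u_j,v\rangle\le0$, $j=1,\dots,k$, has only the zero solution, while every proper subsystem has a nonzero one. Rotate and renumber these vectors so that $u_1,\dots,u_r$ have positive and the others negative first coordinate. Then $1\le r<k$. Choose $C>0$ such that, for every subfamily $U$ of the $u_j$,

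$$w\in\operatorname{span}U,\quad 0\le\langle u,w\rangle\le1\ \ \forall u\in U\quad\Longrightarrow\quad\|w\|<C.\tag{3}$$

For $K=\{q_1<\dots<q_k\}$ put $u_{K,q_j}=u_j$. List the $k$-sets in nondecreasing order of their $r$-th smallest element, and put $c_K=(iT,0,\dots,0)$ if $K$ has position $i$. With $\rho(\tau)=\min\{1,\max\{0,\tau\}\}$ define

$$\mathcal X=\Bigl[0,\bigl(\tbinom Qk+1\bigr)T\Bigr]\times[-C,C]^{d-1},\qquad f^q(x)=\sum_{K\ni q}\rho\bigl(\langle u_{K,q},x-c_K\rangle\bigr).$$

The zones $Z_K=\{x\in\mathcal X:|(x-c_K)_1|<T/2\}$ are disjoint. Take $T>C$ so large that $|\langle u_j,x-c_K\rangle|>1$ on $\mathcal X\setminus Z_K$ for all $j$ and $K$.

Write $f^q=\varphi+\psi$, where $\varphi$ collects the terms whose vector has negative first coordinate. By our ordering, the zones of these terms precede those of the terms of $\psi$. So one of the two functions vanishes at each point, and $f^q=\max\{\varphi,\psi\}$. A term of $\psi$ is positive only where all earlier terms of $\psi$ equal $1$. Hence each nonempty proper level set of $\psi$ is cut out of $\mathcal X$ by a halfspace belonging to a single term. The same holds for $\varphi$ with the order reversed. Thus $f^q$ is quasi-convex.

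This description also gives $S_q(c_K)\subseteq\{y:\langle u_{K,q},y-c_K\rangle\le0\}$ for $q\in K$. Therefore $c_K\in\mathcal X_{s\text{-}Par}(K)$.

It remains to show that $\mathcal X_{s\text{-}Par}(K)\subseteq Z_K$. Let $x\in\mathcal X\setminus Z_K$. Call a term of $f^q$, $q\in K$, *active* if the argument of $\rho$ at $x$ lies in $[0,1]$. The other terms are constant near $x$. All active terms belong to a single set $K'\ne K$, so the family $U$ of their vectors has at most $|K\cap K'|<k$ members.

Let $w$ be the orthogonal projection of $x-c_{K'}$ onto $\operatorname{span}U$. By (3), $c_{K'}+w$ is interior to $\mathcal X$ in $\mathbb R^d$. The polyhedron

$$\Pi=\{y:\langle u,y-x\rangle\le0\ \ \forall u\in U\}$$

contains a ray starting at $c_{K'}+w$. So the convex set $\Pi\cap\mathcal X$ is not a single point. It therefore contains points different from $x$ and arbitrarily close to $x$, and those close enough lie in $S_K(x)$. $\square$

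## 4 Strictly Quasi-Convex Objectives

As in [3], a quasi-convex function $g$ is *strictly quasi-convex* if $g(z)<\max\{g(x),g(y)\}$ whenever $g(x)\ne g(y)$ and $z$ lies strictly between $x$ and $y$. Convex functions have this property. In this section $\mathcal X$ is compact and convex, and all $f^q$ are continuous and strictly quasi-convex. We write $C_q$ for the set of minimizers of $f^q$ on $\mathcal X$.

We first show that the exponent in Theorem 3.2 drops by exactly one. The following observation is essentially Lemma 4.3 of [3].

**Lemma 4.1** *If $y$ is an interior point of $S_q(x)$ and $f^q(y)=f^q(x)$, then $x\in C_q$.*

**Proof.** If $f^q(z)<f^q(x)$, then $y$ lies strictly between $z$ and a point of $S_q(x)$. This forces $f^q(y)<f^q(x)$. $\square$

**Lemma 4.2** *Let $K$ be critical with $|K|=2n$. Then there are $2n-1$ criteria in $K$ whose lexicographic minimizers, in a suitable order, form a segment with an endpoint in $\mathcal X_{s\text{-}Par}(K)$.*

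**Proof.** Choose $x\in\mathcal X_{s\text{-}Par}(K)$ lying in as many of the sets $C_q$, $q\in K$, as possible, and apply Lemma 3.4. We claim that $x\in C_q\cup C_{\bar q}$ for each pair.

Suppose that this fails for $\{q,\bar q\}$. By (2), $F=S_{K\setminus\{q,\bar q\}}(x)$ is a segment with $x$ in its relative interior, and $\ell_q$ is not constant on $F$. So $F$ meets the interior of $S_q(x)$. By Lemma 4.1, $x$ does not minimize $f^q$ on $F$. Let $x'\ne x$ be the minimizer of $f^q$ on $F$ nearest to $x$.

Consider any $y\ne x'$ in $S_{K-\bar q}(x')$. Such points exist because $K$ is critical. The point $y$ lies in $F$ and minimizes $f^q$ there, so $x'$ lies strictly between $x$ and $y$. Moreover $\ell_q(y-x)<0$, so $f^{\bar q}(y)>f^{\bar q}(x)$ by (2). Strict quasi-convexity gives $f^{\bar q}(x')<f^{\bar q}(y)$, that is, $y\notin S_K(x')$. Hence $x'\in\mathcal X_{s\text{-}Par}(K)$.

By Lemma 3.4 applied at $x'$, the set $S_q(x')$ coincides near $x'$ with a halfspace having $x'$ on its boundary. The points strictly between $x$ and $x'$ are outside $S_q(x')$. So the points strictly between $x'$ and $y$ that are close to $x'$ are interior to it. At these points $f^q$ equals $f^q(x')$, and Lemma 4.1 gives $x'\in C_q$. Since also $x'\in F$, the point $x'$ lies in more of the sets $C_p$, $p\in K$, than $x$ does. This contradiction proves the claim.

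Name the pairs $\{q_i,\bar q_i\}$ so that $x\in C_{q_i}$ for $i=1,\dots,n$. Minimizing $f^{q_1},\dots,f^{q_n}$ in turn leaves the set $E=S_{\{q_1,\dots,q_n\}}(x)$.

The point $x$ minimizes every $f^{\bar q_i}$ on $E$. Indeed, each $y\in E$ has $\ell_{\bar q_i}(y-x)\ge0$. If $f^{\bar q_i}(y)<f^{\bar q_i}(x)$, then by continuity a small move from $y$ towards a point of $D\setminus H_{\bar q_i}$ would contradict (2).

Continuing with $f^{\bar q_1},\dots,f^{\bar q_{n-1}}$ therefore leaves $S_{K-\bar q_n}(x)$. By (2), this is a segment with endpoint $x$. $\square$

**Theorem 4.1** *Every problem with continuous strictly quasi-convex objectives on a compact convex subset of $\mathbb R^n$ has a strict menu of at most $3Q^{2n-1}$ points. There are convex objectives on a ball for which every strict menu has at least $\lfloor Q/(2n-1)\rfloor^{2n-1}$ points.*

**Proof.** Take one strict Pareto solution for each critical set with fewer than $2n$ elements. These are at most $B(Q,2n-1)\le Q^{2n-1}$ points. For each sequence of $2n-1$ criteria whose lexicographic minimizers form a segment, add both endpoints. By Lemma 4.2 we obtain a strict menu.

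For $n=1$ the lower bound is given by $f^q(x)=|x-q|$. Let $n\ge2$ and $m=\lfloor Q/(2n-1)\rfloor\ge1$, and let $\mathcal X$ be the Euclidean unit ball. Choose distinct unit vectors $w_1,\dots,w_m$ and put $\tau_i(x)=\langle w_i,x\rangle-1+2h$. Here $0<h<1/2$ is so small that the caps $Z_i=\{x\in\mathcal X:\tau_i(x)\ge0\}$ are disjoint. Let $u_{i,1},\dots,u_{i,2n-2}$ be the vectors of an orthonormal basis of $w_i^\perp$ together with their negatives.

Assign distinct numbers $t_a\in(0,h)$ to the words $a\in\{1,\dots,m\}^{2n-2}$, and let $0<\delta<\min_a t_a^2$. For $1\le i,b\le m$ and $1\le e\le2n-2$ define the convex functions

$$g^i(x)=\max\{0,h-\tau_i(x)\},$$

$$f^{e,b}(x)=\sum_{j=1}^m\max\Bigl\{(\tau_j(x)^+)^2,\ \max_{a:\,a_e=b}\bigl(2t_a\tau_j(x)-t_a^2+\delta\langle u_{j,e},x\rangle\bigr)\Bigr\}.$$

These are $(2n-1)m$ objectives, and we let any remaining ones be zero. The $j$-th summand vanishes on $\mathcal X\setminus Z_j$. So for $x\in Z_i$ and $\tau=\tau_i(x)$,

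$$f^{e,b}(x)=\tau^2+\bigl(\delta\langle u_{i,e},x\rangle-r_{e,b}(\tau)\bigr)^+,\qquad r_{e,b}(\tau):=\min_{a:\,a_e=b}(\tau-t_a)^2.$$

Fix $i$ and a word $a$, and let $J$ consist of $g^i$ and the $2n-2$ functions $f^{e,a_e}$. For $\tau\in[0,h]$, the point $c_i(\tau)=(1-2h+\tau)w_i$ is interior to $\mathcal X$ and has objective values $(h-\tau,\tau^2,\dots,\tau^2)$.

Given $x\in\mathcal X$, let $\tau$ be the number in $[0,h]$ nearest to $\tau_i(x)$. Then $c_i(\tau)\in S_J(x)$. So every strict Pareto solution of $J$ has the form $c_i(\tau)$. Furthermore,

$$S_J(c_i(\tau))=\{y\in\mathcal X:\ \tau_i(y)=\tau,\ \ \delta\langle u_{i,e},y\rangle\le r_{e,a_e}(\tau)\ \ \forall e\}.$$

This set is a single point exactly when all $r_{e,a_e}(\tau)$ vanish, that is, when $\tau=t_a$. Hence $\mathcal X_{s\text{-}Par}(J)=\{c_i(t_a)\}$, and every strict menu contains the $m^{2n-1}$ distinct points $c_i(t_a)$. $\square$

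Strict quasi-convexity also gives exact Pareto menus of polynomial size when the Pareto sets are not closed. The argument trades criteria for dimensions, much as in the analysis of quasi-convex programs in [11].

**Theorem 4.2** *For fixed $n$, every problem with continuous strictly quasi-convex objectives on a compact convex subset of $\mathbb R^n$ has a Pareto menu of $O(Q^{2n-1})$ points.*

**Proof.** Let $M_d$ be the worst-case size when $\dim\mathcal X\le d$, in which case we regard $\mathcal X$ as a subset of $\mathbb R^d$. Clearly $M_0=1$.

For $d=1$ and a given $J$, let $b$ be the smallest right endpoint of the intervals $C_q$, $q\in J$. Every $y\in S_J(b)$ satisfies $y\le b$. Each $f^q$ with $q\in J$ has a minimizer that is at least $b$, so $f^q(b)\le f^q(y)$ by quasi-convexity. Thus $b\in\mathcal X_{Par}(J)$, and $M_1\le Q$.

Let $d\ge2$. If $\bigcap_{q\in J}C_q\ne\emptyset$, its lexicographic minimum is a Pareto solution of $J$. By Lemma 2.2, at most $Q^d$ points arise in this way.

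Otherwise choose a minimal set $\{q_0,\dots,q_k\}\subseteq J$ with $\bigcap_jC_{q_j}=\emptyset$. By Helly's Theorem, $1\le k\le d$. Let $E$ be the set of minimizers of $f^{q_0}$ on $C_{q_1}\cap\dots\cap C_{q_k}$. For the subproblem $J$, a point of $E$ can be dominated only by points of $E$. So a Pareto menu for the feasible set $E$ contains a point of $\mathcal X_{Par}(J)$.

We show that $\dim E\le d-k$. Take $x$ in the relative interior of $E$, and $y_j\in\bigcap_{0\le i\le k,\,i\ne j}C_{q_i}$ for $j=1,\dots,k$. Suppose that the vectors $y_j-x$ are linearly dependent modulo $\operatorname{span}(E-x)$. Then

$$v:=\sum_{j\in I}\lambda_j(y_j-x)=\sum_{j\in I'}\lambda_j(y_j-x)+w$$

with disjoint index sets $I\ne\emptyset$ and $I'$, positive $\lambda_j$, and $w\in\operatorname{span}(E-x)$. For small $\delta>0$, the first expression puts $x+\delta v$ in $C_{q_j}$ for $j\in\{1,\dots,k\}\setminus I$, and the second does so for $j\in I$. This point also lies strictly between $x\notin C_{q_0}$ and a point of $C_{q_0}$. So its value under $f^{q_0}$ is smaller than that of $x$, contradicting $x\in E$.

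We obtain $M_d\le Q^d+\sum_{k=1}^dQ^{k+1}M_{d-k}$ for $d\ge2$, and the theorem follows by induction. $\square$

## 5 An Example with Six Decision Makers

Let $\mathcal X=[0,100]\times[0,2100]$. Decision maker $q\in\{1,\dots,6\}$ wants the facility on the road

$$R_q=\{x\in\mathcal X:x_2=2^qx_1-4^q\},$$

so that $f^q=0$ on $R_q$ and $f^q=1$ elsewhere. Roads $i$ and $j$ cross at $c_{ij}=(2^i+2^j,2^{i+j})$, which is the only Pareto solution of $\{i,j\}$. The three points $c_{12},c_{34},c_{56}$ form a weak menu, while a Pareto menu must contain all 15 crossings. Lemma 2.1 alone guarantees only a menu of 20 points.

We follow the proof of Theorem 3.1. Lemma 3.1 gives $p(\{i,j\})=c_{ij}$ and the enumeration

$$12,\ 13,\ 23,\ 14,\ 24,\ 34,\ 15,\ \dots,\ 56.$$

The greedy step of Lemma 3.3 selects $\mathcal R=\{12,13,23,14,15,16\}$. One possible outcome is the six chains

$$1\subset12\subset123,\quad 2\subset23,\quad 3\subset13,\quad 4\subset14,\quad 5\subset15,\quad 6\subset16,$$

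which account for 13 subproblems. For each of the other nine pairs $ij$, the point $c_{ij}$ serves all sets whose two largest elements are $i$ and $j$. These are the remaining 50 subproblems, so 15 points serve all 63.

The same crossings are forced in an ordinary location model. If $f^q$ is the sum of the Euclidean distances to the two ends of $R_q$, then $R_q$ is again its set of minimizers.

## 6 Conclusions and Open Questions

Under the hypotheses of Theorem 3.1, quasi-convexity reduces the worst-case size of a Pareto menu from $\binom Q{\lfloor Q/2\rfloor}$ to exactly $B(Q,n)$. In particular, a planar piecewise linear convex problem on a polygon with $Q\ge4$ criteria never needs more than $\binom Q2$ candidate sites. Convexity brings no further saving for Pareto menus, whereas for strict menus it saves a factor of order $Q$.

The main open question is whether part 3 of Theorem 3.1 holds for Pareto sets that are not closed. For continuous strictly quasi-convex objectives on compact convex sets, our results place the worst case between $B(Q,n)$ and $O(Q^{2n-1})$. For continuous quasi-convex objectives in two or more variables, we have no polynomial bound without closedness or a tolerance. The leading constant in Theorem 4.1 and the corresponding numbers for integer variables also remain to be determined.
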